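\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Risk}{\mathscr{R}}
\newcommand{\de}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Two-layer networks of logarithmic width learn\\ single-index models from $O(d)$ samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online SGD on a two-layer network whose layers are trained simultaneously, with step-size ratio $\eps$, on Gaussian single-index data in dimension $d$. Berthier, Montanari and Zhou showed that $O(d)$ samples suffice for any fixed accuracy, provided the infinite-width dynamics follows a conjectured scenario. Their width and their number of samples per dimension are exponential in a power of $1/\eps$, and the scenario is in doubt as soon as a Hermite coefficient of the link vanishes.

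We prove an unconditional guarantee for the same algorithm, initialized with antipodal pairs of neurons and finitely many values in the second layer. A width of order $\log(1/\eps)$ and $\eps^{-C}d$ samples suffice for every bounded link with a nonzero linear coefficient, after a generic constant is added to the labels. Any of the higher coefficients may vanish. In this regime the linear coefficient is necessary, and the order of the width cannot be reduced. The proof exploits two effects of finite width: a drift that fills the gaps in the Hermite expansion, and a repulsion between neurons that we quantify through a Vandermonde determinant.
\end{abstract}

\tableofcontents

\section{Introduction}

A network trained on single-index data has to find both a direction in $\R^d$ and a function of one variable, the link. Berthier, Montanari and Zhou \cite{BMZ} asked how a two-layer network does this when the two layers move together, the second one faster by a factor $1/\eps$. Their learning guarantee \cite[Theorem 3]{BMZ} states that projected online SGD reaches risk $\delta$ with $M$ neurons and $O(Md)$ samples, where $M=M(\eps,\delta)$ does not depend on $d$. It leaves three issues open.
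\begin{enumerate}
\item \emph{A conjectural hypothesis.} The theorem assumes the `canonical learning order': at infinite width, the Hermite components of the link are fitted one after another, at prescribed times.
\item \emph{Gaps in the expansion.} A heuristic argument in \cite[Appendix E.3]{BMZ} suggests that this hypothesis can fail whenever a Hermite coefficient of positive degree vanishes.
\item \emph{Exponential size.} The proof compares the network with its infinite-width limit, and this makes $M$ exponential in a power of $1/\eps$.
\end{enumerate}
Two approaches to such guarantees have received most of the attention.

\paragraph{Approach $\#1$: One layer at a time.} One trains the first layer, freezes it, and then solves a convex problem for the second \cite{ABM,DLS,LOSW}. This covers large classes of targets, but does not describe simultaneous training.

\paragraph{Approach $\#2$: The infinite-width flow.} One tries to establish the scenario of \cite{BMZ}. Gerbelot and Mourrat \cite{GM} did so for the constant and linear components, and analyzed the onset of the quadratic one. They also point out that the available finite-width bounds require exponentially large width and dimension.

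\medskip
We work directly at finite width, and address all three issues. The network and the SGD iteration are those of \cite{BMZ}. The initialization is more structured: neurons come in antipodal pairs, and the second layer starts from finitely many values. We show that a width of order $\log(1/\eps)$ and $\eps^{-C}d$ samples suffice, with no hypothesis on the dynamics and with arbitrary gaps. For the activation $\sin x+\cos x$, for instance, the result applies to every bounded link whose constant and linear coefficients are nonzero. We also show that a small multiple of $\log(1/\eps)$ neurons is not enough in general.

Section~\ref{sec:setting} states the results and Section~\ref{sec:related} gives further references. Section~\ref{sec:reduction} reduces the gradient flow to a small system of ODEs, which we analyze in Section~\ref{sec:scales}. Section~\ref{sec:sgd} returns to SGD. The longer proofs are in the appendices.

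\paragraph{Notations.} The letters $c,C$ denote positive constants that may change from line to line. They depend only on the activation, the link, the degree $L$ and the initial values $\xi_i$ introduced below, and never on $m,d,\eps$ or time. The same holds for the constants in $O(\cdot)$ and $\asymp$. A dot denotes a time derivative. We write $g[s,s']=(g(s)-g(s'))/(s-s')$, with $g[s,s]=g'(s)$.

\section{Setting and main results}\label{sec:setting}

The samples $(x_k,y_k)$ are i.i.d., with $x_k\sim\mathsf N(0,I_d)$ and $y_k=\varphi(\ip{u_*}{x_k})$ for a unit vector $u_*$. For parameters $\vartheta=(a_j,u_j)_{j\le m}\in(\R\times\mathbb S^{d-1})^m$, set
\[
f(x;\vartheta)=\frac1m\sum_{j=1}^m a_j\sigma(\ip{u_j}{x}),\qquad
\Risk(\vartheta)=\frac12\E\big(y-f(x;\vartheta)\big)^2 .
\]
Projected SGD with step size $\eta$ obtains $\vartheta_{k+1}$ from $\vartheta_k$ and $(x,y)=(x_{k+1},y_{k+1})$ by the simultaneous updates
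\begin{equation}\label{eq:sgd}
\begin{split}
a_j&\leftarrow a_j+\eps^{-1}\eta\,\big(y-f(x;\vartheta_k)\big)\,\sigma(\ip{u_j}{x}),\\
u_j&\leftarrow \operatorname{Proj}_{\mathbb S^{d-1}}\Big(u_j+\eta\,a_j\big(y-f(x;\vartheta_k)\big)\,\sigma'(\ip{u_j}{x})\,x\Big).
\end{split}
\end{equation}
Let $\sigma_k,\varphi_k$ be the coefficients of $\sigma,\varphi$ in the orthonormal Hermite basis. We identify $\varphi$ with $(\varphi_k)_{k\ge0}\in\ell^2$. Fix a degree $L\ge2$, put $K=L+1$, and fix distinct real numbers $\xi_1,\dots,\xi_K$. The following assumptions are in force throughout.
\begin{description}
\item[A1.] The activation is $C^3$ and is bounded together with its first three derivatives. The coefficients $\sigma_0,\dots,\sigma_L$ are nonzero.
\item[A2.] The link $\varphi$ is measurable and bounded.
\item[A3.] The width $m$ is even, and each pair $p\le m/2$ is given a class $i(p)\in\{1,\dots,K\}$. At initialization $a_{2p-1}=a_{2p}=\xi_{i(p)}$ and $u_{2p}=-u_{2p-1}$, where the $u_{2p-1}$ are i.i.d.\ uniform on the sphere. The fraction $\pi_i$ of pairs in class $i$ satisfies $|\pi_i-1/K|\le\sqrt{(\log m)/m}$.
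\end{description}
The condition on $\pi_i$ holds if classes are assigned cyclically. By Hoeffding's inequality, it also holds with probability at least $1-2K/m$ if they are drawn independently and uniformly.

To state our condition on the link, define
\[
\psi(s)=(\sigma_ks^k)_{k\ge0}\in\ell^2,\qquad \psi_l(s)=\psi^{(l)}(s)/l!,\qquad |s|<1 .
\]
The vector $\psi(s)$ lists the Hermite coefficients along $u_*$ of a neuron with $\ip{u}{u_*}=s$. The first $K$ coordinates of $\psi_0(z),\dots,\psi_L(z)$ form a triangular matrix with diagonal $\sigma_0,\dots,\sigma_L$. Hence these vectors are independent, and their Gram--Schmidt orthonormalization $e_0(z),\dots,e_L(z)$ is analytic in $z\in(-1,1)$. Put $\widehat\varphi_l(z)=\ip{\varphi}{e_l(z)}$, so that $\widehat\varphi_l(0)=\pm\varphi_l$.

\begin{definition}
The link is \emph{$L$-regular} if $\chi(z)=\prod_{l=1}^L\widehat\varphi_l(z)$ is not identically zero. In that case $N$ denotes the order of vanishing of $\chi$ at $z=0$.
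\end{definition}

This is much weaker than asking for nonzero Hermite coefficients, as the next statement shows. It is proved in Appendix~\ref{app:regular}.

\begin{proposition}\label{prop:regular}
\begin{itemize}
\item[$(a)$] If $\varphi_1,\dots,\varphi_L$ are nonzero, then $\varphi$ is $L$-regular and $N=0$.
\item[$(b)$] For every $\varphi$, the link $\varphi+t$ is $L$-regular for all but at most $L$ values of $t\in\R$.
\item[$(c)$] The activation $\sigma(x)=\sin x+\cos x$ satisfies A1 for every $L$, and for this activation every nonzero link is $L$-regular.
\end{itemize}
\end{proposition}

The width and the step-size ratio enter our main result through
\[
\theta=\frac{\log(1/\eps)}{m}.
\]

\begin{thm}[Learning at finite width]\label{thm:main}
Let $\varphi$ be $L$-regular with $\varphi_1\ne0$. There are constants $C,\beta,\theta_0,m_0>0$ with the following property. Suppose that $m_0\le m\le\eps^{-1/4}$ and that one of the following holds:
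\begin{itemize}
\item[$(a)$] $\varphi_0\ne0$ and $\theta\le\theta_0$;
\item[$(b)$] $\varphi_0=0$, and $\varphi_1,\dots,\varphi_L$ are nonzero.
\end{itemize}
Put $M=\eps^{-C}\exp(Cm^{1-\beta})$. Then there is a time $T\le C\theta+m^{-\beta}$ such that, for all $d\ge M$, $\eta\le1/(Md)$ and $n=\lceil T/\eta\rceil$, with probability at least $1-e^{-d/M}$,
\begin{equation}\label{eq:main}
\Risk(\vartheta_n)\le\frac12\sum_{k>L}\varphi_k^2+
\begin{cases}C\theta+Cm^{-\beta}\theta^{-N}&\text{in case }(a),\\ Cm^{-\beta}&\text{in case }(b).\end{cases}
\end{equation}
\end{thm}

The following consequence is the counterpart of \cite[Theorem 3]{BMZ}.

\begin{coro}\label{cor:main}
Fix $\delta>0$ and $L\ge2$ with $\sum_{k>L}\varphi_k^2\le\delta$. Let $\varphi$ be $L$-regular with $\varphi_0\varphi_1\neq0$. There are constants $A=A(\delta)$, $\eps_*=\eps_*(\delta)$ and $C$ such that, if
\[
\eps\le\eps_*,\qquad A\log(1/\eps)\le m\le2A\log(1/\eps),\qquad d\ge\eps^{-C},\qquad \eta=\eps^{C}/d,
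\]
then for a deterministic $n\le\eps^{-C}d$ we have $\Risk(\vartheta_n)\le\delta$ with probability at least $1-\exp(-\eps^Cd)$.
\end{coro}

\begin{remark}
One can train on the labels $y+t$ and subtract $t$ from the prediction. By Proposition~\ref{prop:regular}$(b)$, Corollary~\ref{cor:main} then applies to \emph{every} bounded link with $\varphi_1\ne0$, for all but at most $L+1$ values of $t$. A random $t$ with a density works almost surely. For $\sigma=\sin+\cos$, every $t\ne-\varphi_0$ works.
\end{remark}

\begin{remark}
When $\varphi_1,\dots,\varphi_L$ are nonzero, Theorem~\ref{thm:main} gives risk $\delta$ at all widths between $A\log(1/\eps)$ and $\eps^{-1/4}$. If in addition $\varphi_0=0$, a width that depends only on $\delta$ suffices for all small $\eps$, again with $\eps^{-C}d$ samples.
\end{remark}

Our second theorem shows that the condition $\varphi_1\neq0$ and the logarithmic width are both needed in Corollary~\ref{cor:main}, whatever the time horizon.

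\begin{thm}[Obstructions]\label{thm:lower}
There are constants $c,C,m_0>0$ such that the following holds. Let $m_0\le m\le\eps^{-1/4}$, let $T>0$ be arbitrary, and put $M=\eps^{-C}e^{CmT}$. If $d\ge M$ and $\eta\le1/(Md)$, then with probability at least $1-e^{-d/M}$, for all $n\le T/\eta$:
\begin{itemize}
\item[$(a)$] If $\varphi_1=0$, then $\Risk(\vartheta_n)\ge\frac12\sum_{k\ge1}\varphi_k^2-\eps$.
\item[$(b)$] If $\sigma_0\sigma_2\varphi_0\varphi_2<0$, $0<|\varphi_1|\le c_1$ and $m\le c\log(1/\eps)$, then $\Risk(\vartheta_n)\ge\frac14\varphi_2^2+\frac12\sum_{k\ge3}\varphi_k^2$.
\end{itemize}
Here $c_1>0$ depends on the link only through $\varphi_0$, $\varphi_2$ and an upper bound on $\|\varphi\|_{\ell^2}$.
\end{thm}

\section{Further related work}\label{sec:related}

For a known link, Ben Arous, Gheissari and Jagannath \cite{BGJ} identified $\varphi_1\ne0$ as the condition under which online SGD needs a linear number of samples. For unknown links, guarantees for networks typically use a training schedule with several phases, often with random biases \cite{ABM,BBSS,DLS,LOSW}. Dynamics without a layer-wise schedule have been analyzed for particular targets, including quartic links \cite{MHDGM}, XOR \cite{Gla} and sums of orthogonal ridge functions \cite{RNWL,ZXDF}.

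Closed equations for the overlaps at finite width go back to Saad and Solla \cite{SS}. Their relation to the mean-field limit is studied in \cite{ASKL,BMZ}, and the diagonal term of order $1/m$ in the risk already appears in \cite{MMN}. In mean-field analyses that term is an error, while here it drives the proof. Antipodal initialization is a standard device. Zhou, Xu, Du and Fazel \cite{ZXDF} also compare the trained network with a symmetric finite network instead of an infinite one, for a different model and symmetry group.

A fast second layer has been used to prove convergence for univariate networks \cite{MB}, and for mean-field models with an explicit penalty on that layer \cite{TS,BPV}. Cornacchia, Mikulincer and Mossel \cite{CMM} show that a random shift of the inputs creates a nonzero linear coefficient. Our treatment of gaps is similar in spirit, but the displacement takes place in weight space and is produced by the training. Finally, the logarithm of the Vandermonde determinant is the classical tool for excluding collisions in Dyson's Brownian motion \cite[Section 4.3]{AGZ}. We borrow the functional, although our equations contain no singular interaction.

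\section{The high-dimensional limit at finite width}\label{sec:reduction}

The population gradient flow associated with \eqref{eq:sgd} is
\begin{equation}\label{eq:gf}
\eps\dot a_j=-m\,\partial_{a_j}\Risk,\qquad \dot u_j=-m\,(I_d-u_ju_j^\top)\nabla_{u_j}\Risk .
\end{equation}
For large $d$, the vectors $u_*,u_1,u_3,\dots,u_{m-1}$ are nearly orthonormal at initialization. We first treat the case where they are exactly so, and account for the discrepancy in Section~\ref{sec:sgd}. Define
\[
U(s)=\sum_{k\ge0}\sigma_k^2s^k,\qquad \kappa(s)=\frac{U(1)+U(2s^2-1)}2-U(s^2),\qquad \lambda=\frac2m .
\]
For $b\in\R^K$ and $s\in(-1,1)^K$, introduce the signed measure, the residual and the potential
\[
\nu(g)=\sum_{i=1}^K\pi_ib_i\,g(s_i),\qquad r=\varphi-\nu(\psi)\in\ell^2,\qquad P(s)=\ip{r}{\psi(s)} .
\]
We abbreviate $W(s)=(1-s^2)P'(s)$ and $h(s)=(1-s^2)\kappa'(s)/2$.

\begin{proposition}[Reduction to $2K$ equations]\label{prop:reduction}
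Let $u_*,\omega_1,\dots,\omega_{m/2}$ be orthonormal, and start \eqref{eq:gf} as in A3 with $u_{2p-1}=\omega_p$. Then the two neurons of a pair $p$ of class $i$ are $\big(b_i,\;s_iu_*\pm\sqrt{1-s_i^2}\,\omega_p\big)$, where
\begin{equation}\label{eq:ode}
\eps\dot b_i=P(s_i)-\lambda\kappa(s_i)b_i,\qquad
\dot s_i=b_iW(s_i)-\lambda b_i^2h(s_i),\qquad b_i(0)=\xi_i,\quad s_i(0)=0,
\end{equation}
as long as all $|s_i|<1$. The risk $R(t)$ along this solution satisfies
\begin{equation}\label{eq:energy}
R=\frac12\|r\|^2+\frac\lambda2\sum_i\pi_i\kappa(s_i)b_i^2,\qquad
-\dot R=\sum_i\pi_i\Big(\eps\dot b_i^2+\frac{\dot s_i^2}{1-s_i^2}\Big).
\end{equation}
\end{proposition}

For $\lambda=0$ these are the mean-field equations of \cite{BMZ}. Thus, for paired neurons, finite width amounts exactly to a ridge penalty on the second layer.

By A1, the function $\kappa$ is even and $C^3$, and $\kappa_0:=\kappa(0)=\sum_{k\ge1}\sigma_{2k}^2>0$. Fix $w_0\in(0,1/4]$ such that $\kappa_0/2\le\kappa\le2\kappa_0$ on $[-w_0,w_0]$. Let
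\[
w(t)=\max_{t'\le t}\max_i|s_i(t')|,\qquad t_*=\inf\{t: w(t)=w_0\}\in(0,\infty].
\]
From now on $m_0\le m\le\eps^{-1/4}$, with $m_0$ large. The weights $b_i$ can become large, but they cancel against smooth test functions.

\begin{lem}\label{lem:pairing}
For $t<t_*$ we have $\|r\|\le C$ and $|b_i|+|\dot s_i|\le C\sqrt m$, and $P$ is holomorphic and bounded by $C$ on the unit disc. If $I$ is the convex hull of $s_1,\dots,s_K$, then for every $g\in C^L$,
\begin{equation}\label{eq:pairing}
|\nu(g)|\le C\max_{k\le L}\sup_I|g^{(k)}| .
\end{equation}
\end{lem}

Both statements are proved in Appendix~\ref{app:reduction}.

\section{Time scales of the reduced flow}\label{sec:scales}

To fit $K$ coefficients, the $K$ classes must occupy sufficiently distinct positions. The main task is therefore to prevent two classes from merging. For $i\ne j$ put $X=s_i-s_j$ and $Y=b_i-b_j$. A bar denotes the average of a quantity over the two indices, as in $\bar\kappa=(\kappa(s_i)+\kappa(s_j))/2$. Subtracting the equations \eqref{eq:ode} gives
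\begin{equation}\label{eq:pair}
\eps\dot Y=BX-\lambda\bar\kappa Y,\qquad \dot X=GY+HX,
\end{equation}
where
\[
B=P[s_i,s_j]-\lambda\bar b\,\kappa[s_i,s_j],\qquad
G=\overline W-2\lambda\bar b\,\bar h,\qquad
H=\bar b\,W[s_i,s_j]-\lambda\overline{b^2}\,h[s_i,s_j].
\]
Before $t_*$ we have $|B|+|G|\le C$ and $|H|\le C\sqrt m$. Where $X\ne0$, the slope $q=q_{ij}=Y/X$ and the separation rate $v=v_{ij}=\dot X/X$ obey
\begin{equation}\label{eq:riccati}
v=Gq+H,\qquad \eps\dot q=B-\Gamma q,\qquad \Gamma:=\lambda\bar\kappa+\eps v .
\end{equation}
In this section we assume $\gamma:=\sigma_1\varphi_1\ne0$. Replacing $(u_*,\varphi(\cdot))$ by $(-u_*,\varphi(-\,\cdot))$ if necessary, we take $\gamma>0$. All proofs are in Appendix~\ref{app:scales}.

\subsection{First time scale: relaxation of the second layer}

The penalty erases the initial differences between the $b_i$ in a time of order $\eps m$. Before they disappear, they leave small differences between the $s_i$.

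\begin{lem}\label{lem:first}
Let $t_0=\eps m\log(1/\eps)/\kappa_0$. Then $w(t_0)\le C\sqrt m\,t_0\le\sqrt\eps$, and at time $t_0$ every pair of classes has $|X|\asymp\eps m$ and $cm\le q\le Cm$. On $[t_0,t_*)$ we have $X\ne0$, $|q|+|v|\le Cm$ and $c/m\le\Gamma\le C/m$.
\end{lem}

\subsection{Second time scale: drift}

The differences now grow at a rate of order $m$, so they need a time of order $\theta$ to become significant. Meanwhile the classes travel together, at a speed of order one if $\varphi_0\ne0$.

\begin{lem}\label{lem:second}
Under the hypotheses of Theorem~\ref{thm:main}, there is a time $t_1\in[t_0,C\theta]$ with $w(t_1)\le w_0/2$ and
\[
cm^{-2}\le|s_i(t_1)-s_j(t_1)|\le m^{-2}\qquad\text{for all }i\ne j .
\]
The position $z=s_1(t_1)$ satisfies $|z|\asymp\theta$ in case $(a)$, and $|z|\le C/m$ in case $(b)$.
\end{lem}

The rest of the learning takes place near $z$. It therefore involves the coefficients $\widehat\varphi_l(z)$ in place of $\varphi_l$, and these are nonzero for a regular link and small $z\neq0$.

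\subsection{Third time scale: repulsion}

An individual gap $|s_i-s_j|$ may shrink, because $H$ can be large and negative. The central observation is that these terms cancel in the sum over all pairs. Let $Q=\max_{i\ne j}|q_{ij}|$ and
\[
\Phi=\sum_{i<j}\pi_i\pi_j\Big(\log|s_i-s_j|-\frac\eps2(1-s_is_j)\,q_{ij}^2\Big).
\]

\begin{proposition}[Growth of the Vandermonde determinant]\label{prop:vdm}
On $[t_0,t_*)$,
\[
\dot\Phi\ge c\,Q^2/m-C\sqrt{\log m}.
\]
\end{proposition}

Since $\Phi\le0$ and $\Phi(t_1)\ge-C\log m$, the slopes must be moderate at most times shortly after $t_1$. At such a time the moments of $\nu$ around $z$ nearly solve a system of polynomial equations. When $\chi(z)\neq0$, the only solution of that system corresponds to the projection of $\varphi$ onto the span of $\psi_0(z),\dots,\psi_L(z)$. This treats all degrees at once.

\begin{proposition}[Learning by the reduced flow]\label{prop:flow}
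Under the hypotheses of Theorem~\ref{thm:main}, there is a time $T\le C\theta+m^{-\beta}$ such that $T+\eps<t_*$ and $R(T)$ is at most the right-hand side of \eqref{eq:main}.
\end{proposition}

\subsection{Narrow networks}

If $\theta$ is large, the drift can carry the classes to a stable point before they have separated.

\begin{proposition}\label{prop:trap}
Under the hypotheses of Theorem~\ref{thm:lower}$(b)$, we have $t_*=\infty$ and $R(t)\ge\frac13\varphi_2^2+\frac12\sum_{k\ge3}\varphi_k^2$ for all $t\ge0$.
\end{proposition}

\section{From gradient flow to stochastic gradient descent}\label{sec:sgd}

We compare SGD with the flow by a martingale and Gr\"onwall argument, as in \cite{MMM} and \cite[Theorem 2]{BMZ}. The gain comes from using only a lower bound on the Hessian of the risk. At finite width the risk is strongly convex in the second layer, and this makes the lower bound independent of $\eps$.

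\begin{proposition}\label{prop:sgd}
Let $T<t_*$ and $M\ge\eps^{-C}e^{CmT}$, with $C$ large enough. If $d\ge M$ and $\eta\le1/(Md)$, then with probability at least $1-e^{-d/M}$,
\[
\max_{k\le T/\eta}|\Risk(\vartheta_k)-R(k\eta)|\le\eps .
\]
\end{proposition}

The proof, in Appendix~\ref{app:sgd}, uses only A1--A3. The main results now follow.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $T$ from Proposition~\ref{prop:flow}, so that $mT\le C\log(1/\eps)+m^{1-\beta}$. Apply Proposition~\ref{prop:sgd} with horizon $T+\eps$. Since $T\le n\eta\le T+\eps$ and $R$ is nonincreasing, we get $\Risk(\vartheta_n)\le R(T)+\eps$, and $\eps\le m^{-4}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Here $1/(2A)\le\theta\le1/A$. With $C$ as in Theorem~\ref{thm:main}, choose $A\ge1/\theta_0$ such that $C/A\le\min(\delta,1)/4$. As $\eps\to0$ we have $m^{-\beta}\theta^{-N}\to0$ and $m^{1-\beta}=o(\log(1/\eps))$. For small $\eps$, therefore, the bound \eqref{eq:main} is at most $\delta$, while $T\le1/2$ and $M\le\eps^{-C-1}$.
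\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\varphi_1=0$ and all $s_i=0$, then $W(0)=h(0)=0$. Hence $s_i\equiv0$, $t_*=\infty$ and $R\ge\frac12\sum_{k\ge1}\varphi_k^2$. Proposition~\ref{prop:sgd} gives $(a)$, and together with Proposition~\ref{prop:trap} it gives $(b)$.
\end{proof}

\section{Discussion}

\paragraph{The role of the width.} Our results neither use nor establish the canonical learning order. That scenario concerns the limit $m\to\infty$ at fixed $\eps$, where the penalty in \eqref{eq:ode} disappears. At logarithmic width learning takes longer in continuous time, but it can be certified with far fewer neurons and samples, and the delay is what allows gaps.

\paragraph{The initialization.} We have not treated the i.i.d.\ initialization of \cite{BMZ}, and each part of A3 is used. The pairing makes the penalty exact. Nearly equal class sizes produce the cancellation in Proposition~\ref{prop:vdm}. A bounded number of classes keeps all neurons away from $\pm u_*$, where $\kappa$ vanishes.

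\paragraph{The constants.} The exponents $C$ and $\beta$ depend on the link and on $L$, and we do not claim that the factor $\eps^{-C}$ in the sample size is optimal. Theorem~\ref{thm:lower} concerns step sizes small enough for SGD to follow the gradient flow.

\appendix

\section{Proof of Proposition~\ref{prop:regular}}\label{app:regular}

Part $(a)$ follows from $\widehat\varphi_l(0)=\pm\varphi_l$.

For $(b)$, adding $t$ to the link adds $t\,e_{l,0}(z)$ to $\widehat\varphi_l(z)$, where $e_{l,0}$ is the zeroth coordinate of $e_l$. The function $s\mapsto\ip{e_l(z)}{\psi(s)}$ vanishes to order $l$ at $s=z$, and its $l$-th Taylor coefficient there is $|\sigma_l|+O(|z|)$. Evaluating it at $s=0$ gives
\[
\sigma_0e_{l,0}(z)=|\sigma_l|(-z)^l+O(|z|^{l+1}).
\]
So $e_{l,0}\not\equiv0$, and each $l\in\{1,\dots,L\}$ excludes at most one value of $t$. A product of nonzero analytic functions is nonzero.

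For $(c)$, we have $\sigma_k=\pm e^{-1/2}/\sqrt{k!}$, so $\psi$ is entire and $\ip{\psi(z)}{\psi(s)}=e^{zs-1}$. The vector $\sum_{k\le l}\binom lk(-z)^{l-k}\psi^{(k)}(z)$ has inner product $(s-z)^le^{zs-1}$ with $\psi(s)$. It is therefore orthogonal to $\psi_0(z),\dots,\psi_{l-1}(z)$, and is a nonzero multiple of $e_l(z)$. Put $g(z)=e^{-z^2/2}\ip{\varphi}{\psi(z)}$. If $\widehat\varphi_l\equiv0$, then
\[
0=\partial_x^l\big[e^{-zx}\ip{\varphi}{\psi(z+x)}\big]_{x=0}=e^{z^2/2}\,\partial_x^l\big[e^{x^2/2}g(z+x)\big]_{x=0}
\]
on $(-1,1)$, and hence on $\R$. This is a linear ODE for $g$ with constant coefficients. Its characteristic roots are $\mathrm i\omega$, where $\omega$ ranges over the $l$ simple real zeros of the $l$-th Hermite polynomial. Thus $g$ is a trigonometric sum. But $e^{-z^2/2}\psi(z)$ has constant norm and tends weakly to zero as $z\to\infty$, so $g(z)\to0$. This forces $g\equiv0$, and so $\varphi=0$. \qed

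\section{Proofs for Section~\ref{sec:reduction}}\label{app:reduction}

\subsection{Proof of Proposition~\ref{prop:reduction}}

Equation \eqref{eq:gf} is the gradient flow of $\Risk$ for the metric $m^{-1}\sum_j(\eps\,\de a_j^2+|\de u_j|^2)$. The risk, the metric and the initial condition are invariant under the following maps:
\begin{itemize}
\item the reflection $\omega_p\mapsto-\omega_p$, combined with the exchange of the two neurons of pair $p$;
\item the exchange of $\omega_p$ and $\omega_{p'}$, combined with that of the pairs $p$ and $p'$, when $i(p)=i(p')$;
\item the orthogonal maps that fix $u_*$ and every $\omega_p$.
\end{itemize}
By uniqueness the solution is invariant too, so it has the stated form. It is then the gradient flow of the restricted risk for the restricted metric $\sum_i\pi_i\big(\eps\,\de b_i^2+\de s_i^2/(1-s_i^2)\big)$.

For unit vectors $u,u'$ we have $\E[\sigma(\ip ux)\sigma(\ip{u'}x)]=U(\ip u{u'})$ and $\E[y\,\sigma(\ip ux)]=\ip{\varphi}{\psi(\ip u{u_*})}$. Neurons in different pairs, of classes $i$ and $j$, have overlap $s_is_j$, and $U(s_is_j)=\ip{\psi(s_i)}{\psi(s_j)}$. Within a pair of class $i$, the four kernel entries add up to
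\[
2U(1)+2U(2s_i^2-1)=4U(s_i^2)+4\kappa(s_i).
\]
Expanding the square in $\Risk$ gives the formula for $R$. Differentiating it gives \eqref{eq:ode} and the formula for $\dot R$. \qed

\subsection{Proof of Lemma~\ref{lem:pairing}}

We have $R(t)\le R(0)\le C$ and $\pi_i\ge c$. By \eqref{eq:energy}, $\|r\|\le C$ and $|b_i|\le C\sqrt m$. The bound on $P$ follows from the Cauchy--Schwarz inequality, and the bound on $\dot s_i$ from \eqref{eq:ode}.

For $k\le L$, the moment $\nu(s^k)=(\varphi_k-r_k)/\sigma_k$ is bounded. At the $L+1$ points $s_i$, the function $g$ agrees with its Newton interpolation polynomial, which has degree at most $L$. The divided difference of order $k$ in that polynomial is at most $\sup_I|g^{(k)}|/k!$ in absolute value. This proves \eqref{eq:pairing}. \qed

\section{Proofs for Section~\ref{sec:scales}}\label{app:scales}

We repeatedly use that $\eps\le m^{-4}$ and that $m$ is large. We also use the expansion
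\begin{equation}\label{eq:Pprime}
P'(s')=\gamma-\sigma_1^2\,\nu(s)+2\sigma_2r_2s'+O(s'^2),\qquad |s'|\le w_0,
\end{equation}
where $\nu(s)=\sum_i\pi_ib_is_i$.

\subsection{Proof of Lemma~\ref{lem:first}}

Lemma~\ref{lem:pairing} gives $w(t_0)\le C\sqrt m\,t_0\le C\eps^{5/8}\log(1/\eps)\le\sqrt\eps$, and in particular $t_0<t_*$. On $[0,t_0]$ we have $|\nu(s)|\le Cmt_0\le C\sqrt\eps\log(1/\eps)$. By \eqref{eq:Pprime}, $B$ and $G$ lie in $[\gamma/2,2\gamma]$ on this interval. Also $\int_0^{t_0}|H|\le1$.

Order the two classes so that $Y(0)>0$. Since $B,G>0$ and $X(0)=0$, both $X$ and $Y$ are positive on $(0,t_0]$. Let $X^*=\max_{[0,t_0]}X$. Variation of constants in \eqref{eq:pair} gives
\[
X(t)\asymp\int_0^tY,\qquad c\,e^{-4\kappa_0t/(\eps m)}\le Y(t)\le Ce^{-\kappa_0t/(\eps m)}+CmX^* .
\]
Hence $X^*\le C\eps m+Cmt_0X^*$, which implies $X^*\le C\eps m$. Moreover $X(t)\ge c\eps m$ for $t\in[\eps m,t_0]$. It follows that $Y(t_0)\le C\eps+C\eps m^2$, and that
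\[
Y(t_0)\ge\frac c\eps\int_{t_0-\eps m}^{t_0}X\ge c\,\eps m^2 .
\]
This proves the claims at time $t_0$.

Choose a constant $C_1$ with $C_1m>q(t_0)$ and $C_1\kappa_0/2>\sup_{t<t_*}|B|$. As long as $|q|\le C_1m$, we have $|v|\le Cm$, so $X$ cannot reach zero. Since $\eps m\le m^{-3}$, we also have $\kappa_0/(2m)\le\Gamma\le5\kappa_0/m$. By \eqref{eq:riccati}, $|q|$ is strictly decreasing whenever it equals $C_1m$. So these bounds persist until $t_*$. \qed

\subsection{Proof of Lemma~\ref{lem:second}}

Let $\Delta=\max_{i,j}|s_i-s_j|$, and let $w_1\le w_0/2$ be a small constant. Define $t_1$ as the first time after $t_0$ at which $\Delta=m^{-2}$ or $w=w_1$. Note that $\Delta(t_0)\asymp\eps m\le m^{-3}$.

\paragraph{Growth.} On $[t_0,t_1]$ we have $|b_i-b_j|\le Cm\Delta\le C/m$. Since the mean $\nu(1)$ is bounded, $|b_i|\le C$ and $|H|\le C$. By \eqref{eq:Pprime}, $B,G\in[\gamma/2,2\gamma]$ if $w_1$ is small. Equation \eqref{eq:riccati} then preserves the bound $q\ge cm$, and so $cm\le v\le Cm$ for every pair of classes. Consequently
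\begin{equation}\label{eq:growth}
t_1-t_0\le C\theta,\qquad \Delta(t)\le m^{-2}e^{-cm(t_1-t)}\quad\text{on }[t_0,t_1].
\end{equation}
Also $\sqrt m\,t_0=\eps m^{5/2}\theta/\kappa_0\le C\theta/m$. In particular $t_1\le C\theta$.

\paragraph{Drift.} Averaging the first equation in \eqref{eq:ode} gives
\[
\eps\,\frac{\de}{\de t}\nu(1)=\sigma_0\varphi_0-(\sigma_0^2+\lambda\kappa_0)\,\nu(1)+O(w).
\]
As $e^{-\sigma_0^2t_0/\eps}\le\eps$, we obtain on $[t_0,t_*)$
\begin{equation}\label{eq:mean}
\nu(1)=\frac{\sigma_0\varphi_0}{\sigma_0^2+\lambda\kappa_0}+O(\eps+w),\qquad b_i=\nu(1)+O(m\Delta).
\end{equation}
Since $h$ is odd, we have $\dot s_i=b_i(\gamma+O(w))$ on $[t_0,t_1]$.

In case $(a)$, for small $w_1$, the velocity $\dot s_i$ therefore has a constant sign and $|\dot s_i|\asymp1$ on $[t_0,t_1]$. Thus $w(t_1)\le C\theta<w_1$ if $\theta_0$ is small, and so $\Delta(t_1)=m^{-2}$. Using $v\le Cm$ and $\eps m^3\le\eps^{1/4}$, we get
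\[
t_1-t_0\ge\frac cm\log\frac{c}{\eps m^3}\ge c\,\theta .
\]
Since $w(t_0)\le C\theta/m$, this gives $|z|\asymp\theta$.

In case $(b)$, \eqref{eq:mean} gives $w(t)\le\sqrt\eps+C\int_{t_0}^t(\eps+w+m\Delta)$. By Gr\"onwall's inequality and \eqref{eq:growth},
\[
w(t_1)\le2\sqrt\eps\,e^{C\theta}+Cm^{-2}=2\eps^{1/2-C/m}+Cm^{-2}\le C/m .
\]
Again $w(t_1)<w_1$, and so $\Delta(t_1)=m^{-2}$.

\paragraph{All gaps are comparable.} Take two pairs of classes, and write $\delta q$, $\delta v$, and so on, for the differences between their respective quantities. On $[t_0,t_1]$, the differences $\delta B$, $\delta G$, $\delta\bar\kappa$ are $O(\Delta)$, and $\delta H=O(m\Delta)$. By \eqref{eq:riccati},
\[
|\delta v|\le C|\delta q|+Cm\Delta,\qquad
\eps\frac{\de}{\de t}|\delta q|\le-\frac cm|\delta q|+C\Delta+C\eps m|\delta v|\le-\frac{c}{2m}|\delta q|+C\Delta .
\]
By \eqref{eq:growth}, $\int_{t_0}^{t_1}\Delta\le Cm^{-3}$. Hence $\int_{t_0}^{t_1}|\delta q|\le Cm(\eps m+m^{-3})$ and $\int_{t_0}^{t_1}|\delta v|\le C$. The ratio of any two gaps is of order one at $t_0$, and so it is of order one at $t_1$. \qed

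\subsection{Proof of Proposition~\ref{prop:vdm}}

Define
\[
Z(s,s')=\frac{\tfrac12\big(W(s)+W(s')\big)-(1-ss')P[s,s']}{s-s'} .
\]
The numerator is holomorphic and symmetric, and vanishes on the diagonal. So $Z$ is holomorphic on the unit bidisc and antisymmetric, and each of its derivatives is bounded by a constant on $[-w_0,w_0]^2$. Using $|b_i|\le C\sqrt m$, we can write $v=Gq+H$ as
\begin{equation}\label{eq:split}
v_{ij}=(1-s_is_j)\,q\,P[s_i,s_j]+(b_i-b_j)Z(s_i,s_j)+\bar b\,W[s_i,s_j]+O\Big(1+\frac{|q|}{\sqrt m}\Big).
\end{equation}
Multiply by $\pi_i\pi_j$ and sum over $i<j$. By antisymmetry, the second term contributes $\sum_j\pi_j\,\nu(Z(\cdot,s_j))$. The third contributes
\[
\frac12\sum_j\pi_j\,\nu(W[\cdot,s_j])-\frac1{2K}\nu(W')-\frac12\sum_i\Big(\pi_i-\frac1K\Big)\pi_ib_iW'(s_i).
\]
Each pairing with $\nu$ is $O(1)$ by \eqref{eq:pairing}, and the last sum is $O(\sqrt{\log m})$ by A3.

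For the first term of \eqref{eq:split}, equation \eqref{eq:riccati} gives $P[s_i,s_j]=\eps\dot q+\Gamma q+O(m^{-1/2})$. This term therefore equals
\[
\frac{\de}{\de t}\Big(\frac\eps2(1-s_is_j)q^2\Big)+(1-s_is_j)\Gamma q^2+O\Big(\eps\sqrt m\,q^2+\frac{|q|}{\sqrt m}\Big).
\]
We have $(1-s_is_j)\Gamma\ge c/m$ and $\eps\sqrt m\le m^{-3}$. By Young's inequality, the errors involving $q$ are at most $cq^2/(2m)+C$. The claim follows. \qed

\subsection{Proof of Proposition~\ref{prop:flow}}

Let $\tau=m^{-1/(4K)}$ and $T=t_1+\tau$. By \eqref{eq:energy} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:local}
|s_i(t)-z|\le C\sqrt\tau\qquad\text{for }t\in[t_1,t_1+2\tau].
\end{equation}
In particular $T+\eps<t_*$. Lemmas~\ref{lem:first} and~\ref{lem:second} give $\Phi(t_1)\ge-C\log m$, and $\Phi(T)\le0$. Proposition~\ref{prop:vdm} then yields
\begin{equation}\label{eq:budget}
\int_{t_1}^TQ^2\,\de t\le Cm\log m .
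\end{equation}

\paragraph{Step 1: the weights are smaller than the slopes.} We claim that
\begin{equation}\label{eq:interp}
\max_i|b_i|\le C(1+Q)^{1-1/K}.
\end{equation}
Let $\rho\in(0,1]$. Sort the $s_i$, and cut the list into blocks at every gap of length at least $\rho$. Given a block $S$, apply \eqref{eq:pairing} to a function equal to one on $S$ and to zero on the other blocks, with $k$-th derivative $O(\rho^{-k})$. This gives $|\sum_{j\in S}\pi_jb_j|\le C\rho^{-L}$. Within $S$ we have $|b_i-b_j|\le LQ\rho$. Hence $|b_i|\le C(\rho^{-L}+Q\rho)$, and we take $\rho=(1+Q)^{-1/K}$.

\paragraph{Step 2: choice of a time.} By \eqref{eq:energy}, $\int_{t_1}^T|\dot b_i|\le C\eps^{-1/2}$. Let $\zeta=\zeta_{ij}=B-\lambda\bar\kappa q$, which is bounded. From $\dot q=\zeta/\eps-vq$ we get
\[
\dot\zeta=-\frac{\lambda\bar\kappa}\eps\zeta+\dot B-\lambda\dot{\bar\kappa}q+\lambda\bar\kappa vq .
\]
Since $\|\dot r\|\le C(\max_i|\dot b_i|+m)$, the last three terms are $O(\max_i|\dot b_i|+m)$. Integrating the resulting inequality for $|\zeta|$ gives
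\[
\int_{t_1}^T|\zeta|\le C\eps m\,(m+\eps^{-1/2})\le C/m .
\]
Define
\[
\mathcal E=\frac{(1+Q)^{2-1/K}}m+\sqrt m\,\max_i|\eps\dot b_i|+\sqrt m\,\max_{i\ne j}|\zeta_{ij}| .
\]
H\"older's inequality and \eqref{eq:budget} give $\int_{t_1}^T\mathcal E\le Cm^{-1/(2K)}\log m=C\tau^2\log m$. So we can fix a time $t\in[t_1,T]$ at which $\mathcal E\le C\tau\log m\le C\sqrt\tau$.

Recall that $P(s_i)=\eps\dot b_i+\lambda\kappa(s_i)b_i$ and $P[s_i,s_j]=\zeta+\lambda\bar\kappa q+\lambda\bar b\,\kappa[s_i,s_j]$. Together with \eqref{eq:interp} and $|b_i|\le C\sqrt m$, these show that at time $t$
\begin{equation}\label{eq:small}
\lambda b_i^2+|b_iP(s_i)|+(1+|b_i|)\,\big|P[s_i,s_j]\big|\le C\sqrt\tau\qquad\text{for all }i\neq j .
\end{equation}

\paragraph{Step 3: equations for the moments.} Let $\mu_k=\nu((\cdot-z)^k)$ for $0\le k\le L$. These numbers are bounded, by \eqref{eq:pairing}. Apply \eqref{eq:pairing} to the remainder of the Taylor expansion of order $L$ at $z$, and use \eqref{eq:local}. This gives
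\begin{equation}\label{eq:taylor}
\nu(g)=\sum_{k=0}^L\mu_k\frac{g^{(k)}(z)}{k!}+O\Big(\sqrt\tau\sup_{[-w_0,w_0]}|g^{(L+1)}|\Big).
\end{equation}
Define the following analytic functions of $(z,\mu)$, for $0\le j,k\le L$:
\begin{gather*}
f_\mu=\sum_{l=0}^L\mu_l\psi_l(z),\qquad p_k=\ip{\varphi-f_\mu}{\psi_k(z)},\\
I_j=\sum_{k=0}^{L-j}p_k\mu_{k+j},\qquad J=\sum_{k=1}^L(K-k)\,p_k\mu_{k-1}.
\end{gather*}
Applying \eqref{eq:taylor} to $\ip e{\psi(\cdot)}$ for unit vectors $e\in\ell^2$ shows that $\|r-(\varphi-f_\mu)\|\le C\sqrt\tau$. Hence the $k$-th Taylor coefficient of $P$ at $z$ is $p_k+O(\sqrt\tau)$. We claim that
\begin{equation}\label{eq:system}
|p_1|+|J|+\sum_{j=0}^L|I_j|\le C\sqrt\tau .
\end{equation}
First, $p_1=P[s_1,s_2]+O(\sqrt\tau)$ and $I_j=\nu((\cdot-z)^jP)+O(\sqrt\tau)$, and both are $O(\sqrt\tau)$ by \eqref{eq:small}. Next,
\[
\sum_{i\ne j}\pi_ib_iP[s_i,s_j]=\nu\Big(\sum_{j=1}^KP[\cdot,s_j]-P'\Big)=\nu\big(KP[\cdot,z]-P'\big)+O(\sqrt\tau)=J+O(\sqrt\tau).
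\]
In the last step we used that the coefficient of $(s-z)^{k-1}$ in $KP[s,z]-P'(s)$ is $(K-k)P^{(k)}(z)/k!$, which vanishes for $k=L+1$. The left-hand side is $O(\sqrt\tau)$ by \eqref{eq:small}. This proves \eqref{eq:system}.

\paragraph{Step 4: solving the equations.} Fix a compact box $\mathcal K=\{|z|\le z_0,\ \max_k|\mu_k|\le C\}$, with $z_0$ so small that $\ip\varphi{\psi_1(z)}\ne0$ for $|z|\le z_0$. This is possible because $\gamma\ne0$. The box contains our point $(z,\mu)$ if $\theta_0$ is small and $m_0$ is large.

Consider a point of $\mathcal K$ at which $p_1$, $J$ and all $I_j$ vanish. Then $\mu\ne0$, since otherwise $p_1=\ip\varphi{\psi_1(z)}$. Let $l$ be the largest index with $\mu_l\ne0$. The equations $I_l=0,I_{l-1}=0,\dots,I_0=0$ give successively $p_0=0,p_1=0,\dots,p_l=0$.

Suppose that $l<L$. Then $0=J=(L-l)p_{l+1}\mu_l$, so $p_{l+1}=0$ as well. Thus $\varphi-f_\mu$ is orthogonal to $e_{l+1}(z)$. So is $f_\mu$, because it lies in the span of $\psi_0(z),\dots,\psi_l(z)$. Hence $\widehat\varphi_{l+1}(z)=0$. Whether $l<L$ or $l=L$, we conclude that $\chi(z)\sum_{k\le L}p_k^2=0$.

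We now use the \L ojasiewicz inequality \cite[Theorem 6.4]{BM} in the following form. If $F_1,F_2$ are real analytic near a compact box and $F_2$ vanishes at every zero of $F_1$ in the box, then $|F_2|\le C|F_1|^{\beta_0}$ on the box, for some $C,\beta_0>0$. Take
\[
F_1=p_1^2+J^2+\sum_jI_j^2,\qquad F_2=\chi(z)\sum_{k\le L}p_k^2 .
\]
These functions do not depend on $m$ or $\eps$. By \eqref{eq:system}, $|\chi(z)|\sum_{k\le L}p_k^2\le C\tau^{\beta_0}$.

\paragraph{Conclusion.} Let $\Pi_z$ be the orthogonal projection onto the span of $\psi_0(z),\dots,\psi_L(z)$. It is Lipschitz in $z$, and $\Pi_0$ is the projection onto the first $K$ coordinates. The Gram matrix of the $\psi_k(z)$ is uniformly invertible on $|z|\le z_0$. Therefore
\[
\|\varphi-f_\mu\|^2=\|\varphi-\Pi_z\varphi\|^2+\|\Pi_z(\varphi-f_\mu)\|^2\le\sum_{k>L}\varphi_k^2+C|z|+C\sum_{k\le L}p_k^2 .
\]
The penalty in \eqref{eq:energy} is $O(\sqrt\tau)$ by \eqref{eq:small}. With $\beta=\min(\beta_0,1/2)/(4K)$, and since $\chi$ is bounded, we obtain
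\[
R(T)\le R(t)\le\frac12\sum_{k>L}\varphi_k^2+C|z|+\frac{Cm^{-\beta}}{|\chi(z)|}.
\]
For small $z$ we have $|\chi(z)|\ge c|z|^N$. In case $(a)$, $|z|\asymp\theta$. In case $(b)$, $N=0$ and $|z|\le C/m$. This gives the stated bounds. \qed

\subsection{Proof of Proposition~\ref{prop:trap}}

Put $b_0=\varphi_0/\sigma_0$ and $\gamma_2=-2\sigma_2\varphi_2b_0>0$. In this proof, the constants in $O(\cdot)$ depend on the link only through $\varphi_0$, $\varphi_2$ and a bound on $\|\varphi\|_{\ell^2}$. Terms written $o(1)$ tend to zero as $m\to\infty$, uniformly in $\eps\le m^{-4}$ and in time. They and the constants $c,C$ may depend on the whole link.

Let $w_2<w_0$ be a small constant, chosen independently of $\varphi_1$. Let $t_2$ be the first time after $t_0$ at which $w=w_2$ or $\Delta=m^{-2}$, where $\Delta=\max_{i,j}|s_i-s_j|$. Suppose that $t_2<\infty$. The first estimate in \eqref{eq:mean} used only Lemma~\ref{lem:pairing}, and the second only Lemma~\ref{lem:first}. So on $[t_0,t_2]$,
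\[
b_i=b_0+O(w_2)+o(1),\qquad \nu(s)=b_0s_i+O(w_2^2)+o(1),\qquad r_2=\varphi_2+O(w_2^2).
\]
Substituting in \eqref{eq:Pprime} and in the definition of $H$, we find
\[
\dot s_i=-(\sigma_1^2b_0^2+\gamma_2)s_i+O(|\varphi_1|+w_2^2)+o(1),\qquad H=-\gamma_2+O(w_2)+o(1).
\]
Choose $w_2$ small, then $c_1$ small compared with $w_2$, and then $m_0$ large. Now $|s_i|$ is strictly decreasing whenever it equals $w_2$, so $w(t_2)<w_2$. Moreover $H\le-\gamma_2/2$ and $|b_i|\ge|b_0|/2$.

The last bound and \eqref{eq:ode} give $|P'(s_i)|\le C(|\dot s_i|+1/m)$. Since $\Delta\le m^{-2}$, the same bound holds for $|B|$ and $|G|$. With $D=t_2-t_0$, the energy identity \eqref{eq:energy} yields
\[
\int_{t_0}^{t_2}(B^2+G^2)\le C(1+D/m^2).
\]
By \eqref{eq:riccati}, $\eps\frac{\de}{\de t}q^2\le B^2/\Gamma-\Gamma q^2$. Hence $\int_{t_0}^{t_2}q^2\le Cm^2(1+D/m^2)$, and by the Cauchy--Schwarz inequality
\[
\int_{t_0}^{t_2}v\le Cm+CD/m-\gamma_2D/2\le Cm .
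\]
It follows that $\Delta(t_2)\le C\eps m\,e^{Cm}$. This is less than $m^{-2}$ when $m\le c\log(1/\eps)$ with $c$ small, a contradiction.

So $t_2=t_*=\infty$. For $t\ge t_0$ and $k\ge2$ we have $\nu(s^k)=O(w_2^2)$, uniformly in $k$. Therefore $R\ge\frac12\sum_{k\ge2}\varphi_k^2-O(w_2^2)$, which gives the claim for small $w_2$. Earlier times are covered by the monotonicity of $R$. \qed

\section{Proof of Proposition~\ref{prop:sgd}}\label{app:sgd}

Equip $(\R\times\R^d)^m$ with the norm $\|\vartheta\|_\eps^2=m^{-1}\sum_j(\eps a_j^2+|u_j|^2)$. Extend $f$ and $\Risk$ off the spheres by replacing $u_j$ with $u_j/|u_j|$. Let $F$ be minus the gradient of this extension for $\ip\cdot\cdot_\eps$. On the spheres, $F$ is the vector field of \eqref{eq:gf}.

Apply the Gram--Schmidt procedure to $u_*$ and the initial vectors $u_1,u_3,\dots,u_{m-1}$, and call the result $u_*,\omega_1,\dots,\omega_{m/2}$. Let $\vartheta^\circ(t)$ be the corresponding solution in Proposition~\ref{prop:reduction}, so that $\Risk(\vartheta^\circ(t))=R(t)$. For $t\le T$, let $\mathcal B_t$ be the ball of radius $\eps^3$ around $\vartheta^\circ(t)$. In this ball $|a_j|\le C\sqrt m$, and each $u_j$ is within $\sqrt m\,\eps^3$ of $u_j^\circ(t)$.

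\subsection{A lower bound on the Hessian}

Let $\Psi(u)=\sigma(\ip{u/|u|}{\cdot})$, viewed in $L^2$ of the Gaussian measure. By A1, $\Psi$ is $C^2$ on $\{|u|>1/2\}$, with derivatives bounded independently of $d$. Given $\alpha\in\R^m$, put $\alpha_p^\pm=\alpha_{2p-1}\pm\alpha_{2p}$, and write $s_p$ for $s_{i(p)}$. The computation in Appendix~\ref{app:reduction} gives
\[
\Big\|\sum_j\alpha_j\Psi(u_j^\circ)\Big\|^2=\Big\|\sum_p\alpha_p^+\psi(s_p)\Big\|^2+\sum_p\Big((\alpha_p^+)^2\kappa(s_p)+(\alpha_p^-)^2\,\frac{U(1)-U(2s_p^2-1)}2\Big).
\]
This is at least $c|\alpha|^2$, because $\kappa(s_p)\ge\kappa_0/2$ and $U(1)-U(2s^2-1)\ge2\sigma_1^2(1-s^2)$. Within $\mathcal B_t$ the Gram matrix of the $\Psi(u_j)$ changes by $O(m^{3/2}\eps^3)$ in operator norm, so the lower bound holds throughout the ball.

Take a direction $(\delta a,\delta u)$, and put $A_1^2=m^{-1}\sum_j\delta a_j^2$ and $A_2^2=m^{-1}\sum_j|\delta u_j|^2$. In $\mathcal B_t$, the first two derivatives of $f\in L^2$ in this direction satisfy
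\[
\frac cmA_1^2-CmA_2^2\le\|Df\|^2\le C(A_1^2+mA_2^2),\qquad \|D^2f\|\le C\big(A_1A_2+\sqrt m\,A_2^2\big).
\]
In particular $f$ is $C\eps^{-1/2}$-Lipschitz on $\mathcal B_t$. Hence on this ball $\|y-f\|_{L^2}\le C$ and
\begin{equation}\label{eq:riskball}
|\Risk-R(t)|\le C\eps^{5/2}\le\eps .
\end{equation}
Furthermore,
\[
D^2\Risk=\|Df\|^2-\ip{y-f}{D^2f}\ge\frac cmA_1^2-CA_1A_2-CmA_2^2\ge-CmA_2^2 .
\]
Consequently, for $\vartheta\in\mathcal B_t$,
\begin{equation}\label{eq:onesided}
\ip{\vartheta-\vartheta^\circ(t)}{F(\vartheta)-F(\vartheta^\circ(t))}_\eps\le Cm\,\|\vartheta-\vartheta^\circ(t)\|_\eps^2 .
\end{equation}
The same estimates bound $F$ and its derivative on $\mathcal B_t$ by $\eps^{-C}$. Hence $\|\ddot\vartheta^\circ\|_\eps\le\eps^{-C}$.

\subsection{Accumulation of the errors}

Let $D_k=\vartheta_k-\vartheta^\circ(k\eta)$, and let $k_*$ be the first index with $\|D_k\|_\eps>\eps^3$. For a unit vector $u$ and any $g\in\R^d$,
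\[
|\operatorname{Proj}(u+g)-u|\le2|g|,\qquad |\operatorname{Proj}(u+g)-u-(I_d-uu^\top)g|\le C|g|^2 .
\]
Thus, for $k<k_*$,
\[
\|\vartheta_{k+1}-\vartheta_k\|_\eps\le\eta\,\eps^{-C}(1+|x_{k+1}|),\qquad
\|\vartheta_{k+1}-\vartheta_k-\eta\widehat F_k\|_\eps\le\eta^2\eps^{-C}|x_{k+1}|^2 .
\]
Here $\eta\widehat F_k$ is the increment in \eqref{eq:sgd} before normalization, with each $u_j$-component projected onto $u_j^\perp$. Its conditional mean given the past is $F(\vartheta_k)$. Expanding the square and using \eqref{eq:onesided}, we get, for $k<k_*$ with $(k+1)\eta\le T$,
\begin{equation}\label{eq:recursion}
\|D_{k+1}\|_\eps^2\le(1+Cm\eta)\|D_k\|_\eps^2+2\eta\ip{D_k}{\widehat F_k-F(\vartheta_k)}_\eps+\eta^2\eps^{-C}(1+|x_{k+1}|^2).
\end{equation}
Put $\varrho=d/M\ge1$. Each of the following three bounds fails with probability at most $e^{-3\varrho}$.

\emph{Initialization.} The quantity $|u_{2p-1}-\omega_p|^2$ is at most twice the squared projection of a uniform unit vector onto an independent subspace of dimension $p\le m$. Concentration on the sphere and a union bound give $\|D_0\|_\eps^2\le C(m+\varrho)/d\le Cm/M$.

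\emph{Martingale term.} Each $u_j$-component of $\widehat F_k$ is $(I_d-u_ju_j^\top)x_{k+1}$ times a scalar bounded by $Cm$, and each $a_j$-component is bounded by $\eps^{-C}$. Hence $\ip{D_k}{\widehat F_k-F(\vartheta_k)}_\eps\mathbf 1_{k<k_*}$ is a martingale difference with conditional sub-Gaussian norm at most $\eps^{-C}$, independently of $d$. By the maximal Azuma--Hoeffding inequality, all partial sums of the middle term of \eqref{eq:recursion} are at most $\eps^{-C}\sqrt{T\eta\varrho}\le\eps^{-C}\sqrt T/M$.

\emph{Quadratic term.} Since $\varrho\le d$, the chi-square tail bound shows that the last terms of \eqref{eq:recursion} add up to at most $\eps^{-C}T\eta d\le\eps^{-C}T/M$.

All three bounds hold with probability at least $1-3e^{-3\varrho}\ge1-e^{-\varrho}$. On this event, the discrete Gr\"onwall inequality gives
\[
\|D_k\|_\eps^2\le\frac{\eps^{-C}(1+T)\,e^{CmT}}M\qquad\text{for all }k\le\min(k_*,T/\eta).
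\]
The right-hand side is less than $\eps^6$ if the constant in the lower bound on $M$ is large enough. Hence $k_*>T/\eta$, and \eqref{eq:riskball} completes the proof. \qed

\end{document}
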